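# Exact Learning with DNF Hypotheses Is Hard for Read-Twice Formulas of Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Aizenstein and Pitt showed that read-twice DNF formulas can be learned exactly in polynomial time from membership queries and equivalence queries with arbitrary DNF hypotheses. We show that their theorem does not survive one more level of gates. Consider the functions of $n$ variables that have both a DNF formula with at most $n$ terms and an OR-AND-OR formula in which each variable appears at most twice. Unless P = NP, no polynomial-time algorithm learns this class in the same protocol. Unless NP has subexponential-time algorithms, none does so in time $n^{o(\log n/\log\log n)}$. Unless NP = RP, the class is also not PAC-learnable in polynomial time with membership queries and DNF hypotheses.

## 1 Introduction

### The Problem

We use the protocol of Aizenstein and Pitt [2]. A learner must identify a *target* function $f$ of $n$ Boolean variables. In a *membership query* it chooses an assignment $a$ and is told $f(a)$. In an *equivalence query* it writes down any DNF formula $H$. If $H$ computes $f$, the learner is done. Otherwise it receives a *counterexample*, an assignment on which $H$ and $f$ differ.

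Only targets with short DNF formulas can be learned quickly in this way, so we build that requirement into the class. Formulas have AND and OR gates of unbounded fan-in, with literals at the leaves. A formula is *read-$k$* if no variable labels more than $k$ leaves. Let $\mathrm{DNF}(k,d)$ be the class of functions of $n$ variables that have both

- a DNF formula with at most $n$ terms, and
- a read-$k$ formula of depth at most $d$ with an OR gate at the root.

By [2], $\mathrm{DNF}(2,2)$ is learnable in time $O(n^6)$. Our main result concerns the next depth.

**Theorem 1** *Suppose an algorithm exactly learns $\mathrm{DNF}(2,3)$ from membership queries and equivalence queries with arbitrary DNF hypotheses.*

*(a) If it runs in polynomial time, then* P = NP.

*(b) If it runs in time $n^{o(\log n/\log\log n)}$, then* $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$, *and so the Exponential Time Hypothesis fails.*

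*Both statements hold even if each literal appears at most once in the depth-three formula.*

Approximate learning is hard too. A PAC learner receives $\varepsilon$ and labeled examples from an unknown distribution. With probability at least $2/3$ it must output a hypothesis of error at most $\varepsilon$.

**Theorem 2** *Unless* NP = RP, *the class $\mathrm{DNF}(2,3)$ is not PAC-learnable with membership queries and DNF hypotheses in time polynomial in $n$ and $1/\varepsilon$.*

### Why depth three?

Aizenstein and Pitt place their result between two others. Read-once formulas of any depth are learnable [4], while read-thrice DNF is already as hard as general DNF [5]. This leaves one direction in which their theorem might be extended: keep two occurrences per variable, but count them after the formula has been factored. Depth three is the first such case. Theorem 1 rules it out and so completes the classification by number of reads and depth.

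**Corollary 3** *Assume* P ≠ NP, *and fix $k\ge1$ and $d\ge2$. Then $\mathrm{DNF}(k,d)$ is exactly learnable in polynomial time from membership queries and DNF equivalence queries if and only if $k=1$ or $k=d=2$.*

These results are about DNF hypotheses, and give no lower bound for learners that may propose arbitrary circuits. We also do not know whether the bound in Theorem 1(b) is close to optimal. Time $2^{\tilde O(\sqrt n)}$ suffices for all DNF formulas of polynomial size [9].

### Related work

Hancock [8] gave a PAC algorithm with membership queries for read-twice DNF. Pillaipakkamnatt and Raghavan [15] later learned the class exactly with read-twice hypotheses. Learning read-thrice DNF with read-thrice hypotheses was shown to be hard under complexity assumptions [1, 16], and then unconditionally [10].

The closest result is due to Feldman [7], who built on work of Alekhnovich et al. [3]. He proved that general DNF is not PAC-learnable with membership queries and DNF hypotheses unless NP = RP. Theorem 2 strengthens that statement to targets that have read-twice formulas of depth three. The usual way of reducing the number of reads [5] leaves three occurrences per variable, so it does not give this strengthening.

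Several ingredients of our reduction have appeared before. From [3, 7] we take the use of a product of instances, and from [7] the use of a target that the reduction can evaluate itself. The sets $I$ of Definition 6 follow the set-cover reduction of Lund and Yannakakis [12]. Feige et al. [6] permuted colors to obtain many disjoint covers. Koch, Strassle, and Tan [11] used a different gadget to make hypothesis size exponential in the size of a cover. The appendix adapts the classical halving argument for dominating sets in tournaments (see [13]). The new part is the construction that hides a solution inside a read-twice formula, invisibly to queries, while keeping the DNF size small.

## 2 Definitions and Properties

Logarithms are base 2. We rely on two published theorems.

**Fact 1** ([14, 6]) *There is an $\eta>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from* far *ones, that is, 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic.*

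**Fact 2** (Raz [17]) *For every $\eta'>0$ there is a $\theta<1$ with the following property. If a two-prover one-round game with six answers per prover has value at most $1-\eta'$, then its $\ell$-fold parallel repetition has value at most $\theta^\ell$.*

Fix a rational $\theta\in[1/2,1)$ that works for $\eta'=\eta/2$. Let $G$ be a 5-regular graph on $N$ vertices, with the two ends of each edge listed in a fixed order. For an integer $1\le\ell\le N$, put
$$\delta=\theta^\ell,\qquad s=6^\ell,\qquad r=\lceil \ell\log N\rceil,\qquad q=2rs.$$

**Definition 1** *A* left node *is an $\ell$-tuple of edges of $G$, and a* right node *is an $\ell$-tuple of vertices. A* test *is a pair $e=(u,v)$ of a left and a right node such that $v_h$ is an end of $u_h$ for every $h$. Let $E$ be the set of tests.*

*A* label *is an $\ell$-tuple of ordered pairs of distinct colors from $\mathbb Z_3$, so there are $s$ labels. Let $\Gamma=\mathbb Z_3^\ell$. For a test $e=(u,v)$, define maps $p_e$ and $p'$ from labels to $\Gamma$. In coordinate $h$, the map $p_e$ keeps the first or second color according as $v_h$ is the first or second end of $u_h$. The map $p'$ always keeps the first color. Labels $\sigma$ at $u$ and $\tau$ at $v$* pass *$e$ if $p_e(\sigma)=p'(\tau)$.*

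**Property 1** *Each of $p_e$ and $p'$ takes every value in $\Gamma$ exactly $2^\ell$ times. Every node belongs to some test, and to at most a $\delta$ fraction of the tests.*

Indeed, this fraction is $N^{-\ell}$ for a right node and $(5N/2)^{-\ell}$ for a left node.

**Property 2** *If $G$ is 3-colorable, then there are $s$ labelings of the nodes, each passing every test, that together give each node each label exactly once.*

**Proof:** Let $\chi$ be a proper coloring. Give an edge $(a,b)$ the pair $(\chi(a),\chi(b))$ and a vertex $a$ the pair $(\chi(a),\chi(a)+1)$. Label tuples coordinatewise. This labeling passes every test. So do the $6^\ell$ labelings obtained from it by permuting the colors separately in each coordinate. Exactly one permutation of three colors takes a given ordered pair of distinct colors to another given one. □

**Property 3** *If $G$ is far, then no labeling passes more than a $\delta$ fraction of the tests.*

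**Proof:** For $\ell=1$, the labels of the right nodes define a coloring of $G$ through $p'$. Each monochromatic edge fails at least one of its two tests, so at most a $1-\eta/2$ fraction of the tests pass. Now apply Fact 2. □

**Definition 2** *An* item *is a triple $i=(j,w,\sigma)$, where $j\in\{1,\dots,r\}$ is its* layer, *$w$ is a node, and $\sigma$ is a label. Its* slot *is $\mathrm{slot}(i)=(j,\mathrm{side}(w),\sigma)$, where the side is left or right. There are $q$ slots.*

*Two distinct items are* compatible *if they lie in the same layer and either have the same node, or have nodes forming a test that their labels fail. All other pairs of distinct items are* rivals.

**Definition 3** *Each item $i$ owns a* main variable *$x_{i,b}$ for every slot $b\ne\mathrm{slot}(i)$. The following pairs of main variables are* conflicts:

*(C1) $x_{i,b}$ and $x_{i',b'}$, whenever $i$ and $i'$ lie in the same layer and have different nodes on the same side;*

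*(C2) $x_{i,\mathrm{slot}(i')}$ and $x_{i',\mathrm{slot}(i)}$, whenever $i$ and $i'$ are rivals with different slots.*

*A set $Z$ of main variables is* legal *if it contains no conflict. An item is* active *in $Z$ if some variable it owns is in $Z$, and* full *if all of them are.*

**Property 4** *Two rivals are never both full in a legal set.*

If their slots differ, this follows from (C2). If their slots agree, it follows from (C1).

Order the main variables arbitrarily, and let $K$ be their number. For each conflict $\{x,y\}$ with $x<y$, introduce a *link variable* $z_{xy}$. For each main variable $x$, define the clause
$$c_x=\bigvee_{y>x}\bar z_{xy}\ \vee\ \bigvee_{y<x}z_{yx},$$
where $y$ ranges over the variables in conflict with $x$. Let $W=\bigvee_x(x\wedge c_x)$.

**Definition 4** *The target $f$ is true on an assignment $a$ iff $W(a)=1$ or fewer than $s$ items are full in the set of main variables that $a$ makes true.*

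We now choose the number of variables. Let $L=\lfloor\log r\rfloor+2$. The quantities $K$, $s$, and $r|E|$ are all $2^{O(r)}$. Since $\ell\le N$, we have $\log r=O(\log N)$, and therefore $L\log q=O(\log^2r+\ell\log r)=O(r)$. Hence there is an integer $C$, *independent of $\ell$ and $N$*, such that
$$n=2^{Cr}\ \ge\ K+K^2+r|E|+sKq^{2L}2^{6r}. \tag{1}$$
Add dummy variables so that $f$ has exactly $n$ variables. Given $G$, we can evaluate $f$ in time polynomial in $n$, whether or not $G$ is 3-colorable.

For a set $Z$ of main variables, let $a_Z$ be the following assignment. The true main variables are exactly those in $Z$, each $z_{xy}$ has the same value as $x$, and the dummy variables are 0.

**Property 5** *If the true main variables of $a$ include a conflict, then $W(a)=1$. If $Z$ is legal, then $W(a_Z)=0$.*

**Proof:** Suppose $x<y$ conflict and are both true. Either value of $z_{xy}$ satisfies one of $c_x$ and $c_y$, which proves the first claim. Now let $Z$ be legal and $x\in Z$. Under $a_Z$, a literal $\bar z_{xy}$ of $c_x$ is false because $x\in Z$, and a literal $z_{yx}$ is false because $y\notin Z$. □

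## 3 Intuition behind the reduction

The standard way to limit occurrences is to make a copy of a variable for each of its uses, and to tie the copies together with a cycle of implications. The cycle alone reads each copy twice. With only one occurrence to spare, we can prevent a variable from being turned on, as $W$ does, but the learner remains free to turn it off. It can then probe the formula one leaf at a time.

We therefore hide a feature of the formula that has no effect on the function. The $s$ labelings of Property 2 divide the items into $s$ classes of mutual rivals. In a legal set each class has at most one full item. So "fewer than $s$ items are full" means the same as "some class has no full item." The first description lets the reduction answer membership queries without knowing a coloring. The second gives a read-twice formula.

To see why the coloring affects the DNF size, pick one test in each layer, and play a random tournament among the slots. Turn on $x_{i,b}$ when the node of $i$ belongs to the test picked in its layer and $\mathrm{slot}(i)$ beats $b$. Almost always no item is full, so this gives a positive example.

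A term that implies $f$ must prevent every layer from containing $s$ full items. It can do so by requiring some variable of the layer to be on, but this rarely holds in our random example. Otherwise it must rule out items by predicting games that their slots lose. The items ruled out must include a passing pair for every test, and each one that lies on the chosen test costs a factor of $1/2$ in probability.

A labeling that passes every test pays for only two items per layer. If $G$ is far, every layer instead costs a factor of $\delta$ or less. The DNF size is thus $2^{O(r)}$ in one case and $2^{\Omega(\ell r)}$ in the other, and we are free to make $\ell$ large. Figure 1 turns this gap into a teacher for the learner. The notions it uses are defined in Section 4.

---

**Figure 1: The Reduction**

**decide-coloring**$(G,\ell)$

1. Run the learner on $n$ variables for at most $D=\lfloor\delta^{-r}/4\rfloor$ steps.
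2. Answer each membership query by evaluating $f$.
3. On an equivalence query $H$, call find-counterexample$(H)$. IF it returns "heavy" THEN ACCEPT. ELSE give the returned assignment to the learner.
4. IF the run ends without acceptance THEN REJECT.

**find-counterexample**$(H)$

1. Compute the projected terms of $H$.
2. IF some projected term $(P,Q)$ is unsafe THEN RETURN $a_{P[j,e,X]}$, with $(j,e,X)$ as in Lemma 3.
3. IF the weights of the projected terms sum to more than $1/4$ THEN RETURN "heavy".
4. Find $\mathbf e$ and $T$ such that $Z(\mathbf e,T)$ satisfies no projected term and no slot beats all the others. RETURN $a_{Z(\mathbf e,T)}$.

---

## 4 The Proof

**Correctness of the target** The first two lemmas show that $f\in\mathrm{DNF}(2,3)$ when $G$ is 3-colorable. For each of the $s$ labelings $\lambda$ of Property 2, let the *class* $B_\lambda$ consist of the items $(j,w,\lambda(w))$, over all layers $j$ and nodes $w$. These classes partition the items. Any two items of one class are rivals, because $\lambda$ gives each node a single label and passes every test.

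**Lemma 1** *If $G$ is 3-colorable, then*
$$f\ \equiv\ \bigvee_x (x\wedge c_x)\ \vee\ \bigvee_\lambda\ \bigwedge_{i\in B_\lambda}\ \bigvee_{b\neq\mathrm{slot}(i)}\bar x_{i,b}. \tag{2}$$
*This is an OR-AND-OR formula in which each literal appears at most once.*

**Proof:** Both sides are true when $W$ is true. When $W$ is false, the true main variables form a legal set by Property 5. By Property 4, each of the $s$ classes then has at most one full item. So fewer than $s$ items are full exactly when some class has none, which is what the second part of (2) says.

Each main variable appears once unnegated in the first part and once negated in the second. The literal $\bar z_{xy}$ appears only in $c_x$, and $z_{xy}$ appears only in $c_y$. □

Multiplying out (2) gives far too many terms. The next lemma, proved in the appendix, shows that a few of them suffice.

**Lemma 2** *If $G$ is 3-colorable, then $f$ has a DNF formula with at most $n$ terms.*

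**Correctness of find-counterexample** Let $H$ be any DNF formula. Replace each $z_{xy}$ by $x$ and each dummy variable by 0. Every term that is still satisfiable now has the form "$P\subseteq Z$ and $Q\cap Z=\emptyset$," where $P$ and $Q$ are disjoint sets of main variables. Discard those in which $P$ is not legal, and call the remaining pairs $(P,Q)$ the *projected terms* of $H$. For legal $Z$, we have $H(a_Z)=1$ iff $Z$ satisfies a projected term.

**Definition 5** *A projected term $(P,Q)$* touches *layer $j$ if $P$ contains a variable owned by an item of that layer. It* marks *an item $i$ if $Q$ contains a variable owned by $i$, or if $P$ contains a variable of the form $x_{i',\mathrm{slot}(i)}$. Let $M_j(w)$ be the set of labels $\sigma$ such that $(j,w,\sigma)$ is marked.*

*The term is* safe *if, for every layer $j$ that it does not touch and every test $(u,v)$, some pair in $M_j(u)\times M_j(v)$ passes the test.*

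**Definition 6** *For a layer $j$, a test $e=(u,v)$, and a set $X\subseteq\Gamma$, let*
$$I=\{(j,u,\sigma):p_e(\sigma)\in X\}\ \cup\ \{(j,v,\tau):p'(\tau)\notin X\}.$$
*For a legal set $Z$, form $Z[j,e,X]$ as follows. Delete all variables owned by items of layer $j$, and all variables $x_{i',b}$ such that $b$ is the slot of an item of $I$. Then add all variables owned by items of $I$.*

**Lemma 3** *For every legal $Z$ and every triple $(j,e,X)$, the set $Z'=Z[j,e,X]$ is legal and $f(a_{Z'})=0$. Given an unsafe term, one can find in polynomial time a triple $(j,e,X)$ such that, whenever a legal set $Z$ satisfies the term, so does $Z[j,e,X]$.*

**Proof:** The items of $I$ are pairwise compatible and use at most one node on each side, so no two added variables conflict. No two retained variables conflict, since $Z$ is legal. An added variable $x_{i,b}$ and a retained variable $x_{i',b'}$ have owners in different layers. They could conflict only through (C2), which requires $b'=\mathrm{slot}(i)$, and such variables were deleted. So $Z'$ is legal. By Property 1,
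$$|I|=2^\ell|X|+2^\ell(3^\ell-|X|)=s.$$
All items of $I$ are full in $Z'$, so $f(a_{Z'})=0$ by Property 5.

If $(P,Q)$ is unsafe, then there are an untouched layer $j$ and a test $e=(u,v)$ for which $p_e(M_j(u))$ and $p'(M_j(v))$ are disjoint. Find them by trying all layers and tests, and take $X=p'(M_j(v))$. Then $I$ contains no marked item. Hence no variable of $Q$ is added. Since $j$ is also untouched, no variable of $P$ is deleted. □

Next we define the random examples. Let $\mathbf e=(e_1,\dots,e_r)$ consist of independent, uniformly random tests. Let $T$ be an independent random tournament on the slots: for each pair of slots, a fair coin decides which beats the other. Put
$$Z(\mathbf e,T)=\{x_{i,b}:\ i=(j,w,\sigma),\ w\in e_j,\ \mathrm{slot}(i)\text{ beats }b\}.$$

**Property 6** *The set $Z=Z(\mathbf e,T)$ is always legal. Moreover, $f(a_Z)=1$ unless some slot beats all the others, and the expected number of such slots is $q2^{1-q}<1/4$.*

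Indeed, each layer uses one node on each side, which excludes (C1). Two slots cannot beat each other, which excludes (C2). The slot of a full item beats all other slots, and $q\ge12$.

**Definition 7** *Fix a projected term. For each layer $j$ that it touches, fix a variable of $P$ whose owner lies in that layer, and let $w_j$ be the owner's node. For a test $e=(u,v)$, put*
$$\phi_j(e)=\begin{cases}1&\text{if $j$ is touched and $w_j\in e$,}\\ 0&\text{if $j$ is touched and $w_j\notin e$,}\\ 2^{-|M_j(u)|-|M_j(v)|}&\text{if $j$ is not touched.}\end{cases}$$
*The* weight *of the term is $\prod_{j=1}^r\big(\frac1{|E|}\sum_{e\in E}\phi_j(e)\big)$.*

Weights can be computed exactly in time polynomial in $n$.

**Lemma 4** *For fixed $\mathbf e$, the probability over $T$ that $Z(\mathbf e,T)$ satisfies a projected term is at most $\prod_j\phi_j(e_j)$. Hence the probability over both $\mathbf e$ and $T$ is at most the weight of the term.*

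**Proof:** If $w_j\notin e_j$ for some touched layer $j$, then a variable of $P$ is missing from $Z(\mathbf e,T)$, and the probability is 0.

Otherwise, consider the marked items $i=(j,w,\sigma)$ with $j$ untouched and $w\in e_j$. If there are $m$ of them, then $\prod_j\phi_j(e_j)=2^{-m}$. Their slots are distinct. For each such $i$, the term can hold only if $\mathrm{slot}(i)$ loses to one particular slot. That slot is $b$ if $i$ is marked because $x_{i,b}\in Q$, and it is $\mathrm{slot}(i')$ if $i$ is marked because $x_{i',\mathrm{slot}(i)}\in P$.

We thus have $m$ requirements with distinct losers. If two of them concern the same pair of slots, they contradict each other. If not, they concern $m$ different coins and hold together with probability $2^{-m}$.

The second statement follows because the $e_j$ are independent. □

**Lemma 5** *If $G$ is far, then every safe term has weight at most $\delta^r$.*

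**Proof:** We show that each $\phi_j$ has average at most $\delta$. For a touched layer, this is Property 1.

For an untouched layer, safety makes every set $M_j(w)$ nonempty. Label each node $w$ independently with a uniformly random element of $M_j(w)$. A test $e=(u,v)$ then passes with probability at least
$$\frac1{|M_j(u)|\,|M_j(v)|}\ \ge\ 2^{-|M_j(u)|-|M_j(v)|}=\phi_j(e).$$
By Property 3, the expected fraction of tests passed is at most $\delta$. □

**Lemma 6** *The routine find-counterexample$(H)$ runs in deterministic time polynomial in $n$ and the size of $H$. Any assignment it returns is a counterexample to $H$. If $G$ is far and $H$ has at most $D$ terms, then it does not return "heavy".*

**Proof:** In line 2, the set $P$ is legal and satisfies $(P,Q)$. By Lemma 3, the returned assignment satisfies $H$ and falsifies $f$.

If line 3 is reached, then all projected terms are safe. When $G$ is far and $H$ has at most $D$ terms, Lemma 5 bounds their total weight by $D\delta^r\le1/4$.

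Line 4 uses the method of conditional expectations. Consider the sum of $\prod_j\phi_j(e_j)$ over all projected terms. Its expectation is at most $1/4$. Its conditional expectation given $e_1,\dots,e_j$ is again a sum of products, and can be computed in polynomial time. We can therefore fix the tests one at a time so that the sum is at most $1/4$.

With $\mathbf e$ fixed, the bad events are that a given projected term holds, and that a given slot beats all the others. By Lemma 4 and Property 6, the expected number of bad events is less than $1/2$. Each bad event is either impossible or an explicit conjunction of coin outcomes. So we can fix the coins one at a time without increasing this expectation, and at the end no bad event occurs. The resulting assignment falsifies $H$ and satisfies $f$. □

**Proof of Theorem 1** We first show that decide-coloring solves the problem of Fact 1 whenever $D$ is at least the learner's time bound on $n$ variables.

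Suppose $G$ is 3-colorable. By Lemmas 1 and 2, $f$ is a permitted target, and by Lemma 6 every answer given to the learner is correct. Unless the reduction has already accepted, the learner proposes a formula equivalent to $f$ within $D$ steps. No counterexample to that formula exists, so find-counterexample returns "heavy" and the reduction accepts.

Suppose $G$ is far. In $D$ steps the learner cannot write more than $D$ terms. By Lemma 6, the reduction rejects.

The reduction takes time polynomial in $n$ and $D$. By (1),
$$\delta^{-r}=n^{\gamma\ell},\qquad\text{where }\gamma=\frac{\log(1/\theta)}{C}>0\text{ is an absolute constant.} \tag{3}$$

For (a), suppose the learner takes at most $n^a$ steps. Choose a constant $\ell$ with $\gamma\ell\ge a+1$. For large $N$ we have $D\ge n^a$, and both $n$ and $D$ are polynomial in $N$. So P = NP.

For (b), fix a rational $\varepsilon\in(0,1)$ and take $\ell=\lceil N^\varepsilon\rceil$. Then $\log n=O(\ell\log N)$ and $\log\log n\ge\varepsilon\log N$, so $\log n/\log\log n=O(\ell)$. The learner therefore takes $n^{o(\ell)}$ steps, which by (3) is at most $D$ for large $N$. The reduction takes time $n^{O(\ell)}=2^{O(N^{3\varepsilon})}$. Since $\varepsilon$ is arbitrary and the problem of Fact 1 is NP-hard, (b) follows.

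By Lemma 1, the targets used have each literal at most once in their depth-three formulas. □

**Proof of Theorem 2** Let $\ell$ be a constant, and let $R=r|E|2^{|\Gamma|}$ be the number of triples $(j,e,X)$. Define a distribution as follows. Draw $Z=Z(\mathbf e,T)$. With probability $1/2$ output $a_Z$. Otherwise output $a_{Z[j,e,X]}$ for an independent, uniformly random triple.

We claim that if the safe projected terms of $H$ have total weight at most $1/4$, then $H$ has error at least $1/(8R)$. There are two cases.

1. Suppose $Z$ satisfies some unsafe projected term with probability at least $1/4$. For each such $Z$, Lemma 3 gives a triple on which $H$ errs. So the error is at least $\frac12\cdot\frac14\cdot\frac1R$.
2. Otherwise, Lemma 4 shows that $H(a_Z)=1$ with probability at most $1/2$. By Property 6, $f(a_Z)=1$ with probability at least $3/4$. So the error is at least $1/8$.

For large $N$, (1) gives $1/(8R)>n^{-2}$. With error parameter $n^{-2}$, a polynomial-time PAC learner takes at most $n^a$ steps, where $a$ does not depend on $\ell$. Choose $\ell$ with $\gamma\ell\ge a+1$, so that $D\ge n^a$. Run the learner on this distribution for at most $D$ steps, using $f$ to label examples and answer queries. Accept iff it outputs a DNF formula whose safe projected terms have total weight greater than $1/4$.

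If $G$ is 3-colorable, the claim shows that we accept whenever the learner succeeds. If $G$ is far, Lemma 5 shows that we never accept. Hence NP = RP. □

**Proof of Corollary 3** The case $k=d=2$ is the theorem of [2]. The cases with $k\ge2$ and $d\ge3$ follow from Theorem 1. The remaining cases use known arguments, which we recall in order to check that they need only DNF hypotheses.

For $k=1$ the target is unate, and we proceed as in [4]. Guess a polarity for each variable, and order the assignments accordingly. From each positive counterexample, descend to a locally minimal positive assignment, and add the term accepting everything above it. Such assignments correspond to minterms of the target with all wrongly guessed variables set to their favorable values, so there are at most $n$ of them. A negative counterexample lies above one of them, and walking between the two exposes a wrong guess. Correct that guess and restart. There are at most $n$ restarts.

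For $k\ge3$ and $d=2$ we use the substitution of [5]. Given a DNF formula with at most $n$ terms, make $n$ copies $x^1,\dots,x^n$ of each variable $x$. Let the $m$th term use the $m$th copies, and add the terms $x^m\bar x^{m+1}$, with indices taken modulo $n$. After padding to $2n^2$ variables, the result lies in $\mathrm{DNF}(3,2)$. It is true whenever two copies of a variable differ, and otherwise it agrees with the original formula, so membership queries can be simulated. A DNF hypothesis is translated by identifying the copies and setting the padding to 0, and any counterexample lifts back. A learner for $\mathrm{DNF}(3,2)$ would thus learn $\mathrm{DNF}(2,3)$, contrary to Theorem 1. □

## Appendix

**Proof of Lemma 2** Multiplying out $W$ gives two terms per conflict, hence at most $K^2$ terms.

Fix a class $B=B_\lambda$. A *transversal* of $B$ is a term consisting of one negated variable from each item of $B$. By (2), every transversal implies $f$. Call a legal set $Z$ *deficient* if no item of $B$ is full in it. We show that some $Kq^{2L}2^{6r}$ transversals together accept every deficient set. By (2) and Property 5, these terms for all $s$ classes, together with the terms of $W$, form a DNF formula for $f$. By (1), it has at most $n$ terms.

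Fix a deficient set $Z$. Say that a slot $b\ne\mathrm{slot}(i)$ *blocks* the item $i$ if $x_{i,b}\notin Z$. A transversal accepts $Z$ exactly when it chooses a blocking slot for every item of $B$. Any choice works for an inactive item, so only the active items matter. They have three properties.

1. There are at most $2r$ of them, and their slots are distinct. This is because (C1) allows active items at only one node on each side of each layer, and $B$ has one item for each layer and node.
2. Of any two, one is blocked by the slot of the other. This follows from (C2), since they are rivals.
3. Each is blocked by some slot, since none is full.

We remove the active items of $B$ in rounds. Suppose $m_h\ge1$ of them remain at the start of round $h$. By the second property and averaging, some remaining item $i$ has a slot $b_h=\mathrm{slot}(i)$ that blocks at least $(m_h-1)/2$ of the others. By the third property, some slot $b'_h$ blocks $i$ itself. Remove all remaining items blocked by $b_h$ or $b'_h$. Then $m_{h+1}\le m_h/2$.

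Since $m_1\le2r$, there are at most $L$ rounds. If item $i$ is removed in round $h(i)$, then
$$\sum_i\,(h(i)+1)\ =\ m_1+\sum_h m_h\ \le\ 6r. \tag{4}$$

Now draw a random transversal, without reference to $Z$. First guess slots $\beta_1,\beta'_1,\dots,\beta_L,\beta'_L$ independently and uniformly. Then let each item of $B$ independently select one guess, taking each of $\beta_h$ and $\beta'_h$ with probability $2^{-h-1}$. The item contributes its negated variable for the selected slot. If it selects nothing, or selects its own slot, it contributes an arbitrary one of its negated variables.

With probability at least $q^{-2L}$, the guesses equal $b_h$ and $b'_h$ in every round that occurred. Given this, (4) shows that all active items select blocking slots with probability at least $2^{-6r}$. So the random transversal accepts $Z$ with probability at least $\rho=q^{-2L}2^{-6r}$.

Draw $K/\rho$ transversals independently. They all reject $Z$ with probability at most $\exp(-K)$. There are at most $2^K$ deficient sets, so some choice of $K/\rho=Kq^{2L}2^{6r}$ transversals accepts them all. □
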